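\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\Preg}{\Pi^{\mathrm{reg}}}
\newcommand{\Pmid}{\Pi^{\mathrm{mid}}}
\newcommand{\Ptop}{\Pi^{\mathrm{top}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\arcosh}{arcosh}

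\title{Local Minima Structures in General Gaussian Mixtures\\ and Latent Class Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For well-separated Gaussian mixtures with a known spherical covariance, Chen, Song, Xi and Zhang showed that every local minimum of the population negative log-likelihood consists of disjoint one-fits-many and many-fit-one configurations. They asked whether this phenomenon is universal. We answer the question for Gaussian mixtures with unknown weights, means and covariances (spherical, diagonal or full), and for latent class models with a probability floor. In each model, every local minimum has this structure, with errors that depend neither on the dimension nor on the distances between the true means. The errors and the separation must, however, be measured by Rao's score statistic, which is large when two components differ in many features that the model treats as independent. Separation in the usual sense is not enough. When full or diagonal covariances are learned, four unit Gaussians at the corners of an arbitrarily large square admit a strict local minimum that fits the four sides. The positive results rest on a dimension-free bound for the Dirichlet energy of the posterior label probabilities at a local minimum.
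\end{abstract}

\section{Introduction}

A mixture model is usually fitted by maximum likelihood, with the Expectation-Maximization (EM) algorithm or another local method. For continuous data one typically learns the weights, means and covariances of Gaussian components. For categorical data one learns a mixture of product distributions, called a latent class model. The objective is non-convex in both cases, and spurious local minima persist even with infinite data and well-separated components \cite{jin}.

Chen, Song, Xi and Zhang \cite{chen} found that these local minima are highly organized when all components have the same known spherical covariance. Apart from fitted centers that receive almost no data, a local minimum splits into disjoint blocks. In each block, one fitted center averages several true centers (\emph{one-fits-many}), or several fitted centers lie near one true center (\emph{many-fit-one}). Split-and-merge algorithms \cite{ueda} are designed to repair exactly these two defects.

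Their proof uses the polyhedral Voronoi cells of the fitted centers. Once covariances are learned, the cells have curved boundaries and may be disconnected, and a fitted component can stretch over distant clusters or shrink to a thin slab. Their paper closes by asking whether the structure holds in other mixture and latent variable models, as the experiments in \cite{buhai} suggest. We study this question for the models most often used in practice:
\begin{quote}
\emph{Are local minima still built from one-fits-many and many-fit-one blocks when the shapes of the components are learned too?}
\end{quote}

\subsection{Our Contributions}

The answer depends on what is meant by separation. Call two true components \emph{score-separated} if every single member of the model has a large Rao score statistic against at least one of them. Table~\ref{tab} shows what this means in five models.

\begin{table}[h]
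\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{ll}
\toprule
Components & Lower bound on $24\Delta^2$\\
\midrule
(K) Gaussian, known covariance $\sigma^2I$ & $|\theta-\theta'|^2/\sigma^2$\\
(S) Gaussian, learned spherical covariance & $\min\{d,\ |\theta-\theta'|^2/(\sigma^2+\sigma'^2)\}$\\
(D) Gaussian, learned diagonal covariance & $\sum_j\min\{1,\ (\theta_j-\theta'_j)^2/(\sigma_j^2+\sigma_j'^2)\}$\\
(F) Gaussian, learned full covariance & $\|(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}\|_F^2$\\
(L) Products on finite alphabets & $\sum_j\|P_j-P'_j\|_1^2$\\
\bottomrule
\end{tabular}
\caption{The score separation $\Delta$ of two components $P,P'$ in dimension $d$. Gaussian components have means $\theta,\theta'$ and covariances $\Sigma,\Sigma'$. The bound listed for (F) also holds in (S) and (D).}
\label{tab}
\end{table}

Our main result, Theorem~\ref{thm:main}, establishes the block structure in all five models. It allows any number of fitted components and any fixed or learned weights. Each fitted component that receives a non-negligible share of the data is within a bounded score discrepancy of the maximum likelihood fit to its block. The bound is polynomial in the inverse of that share and in a condition number $\kappa$. It does not involve the dimension or the distances between the true means, and the fitted covariances are not constrained. Theorem~\ref{thm:free} shows that the basic restriction on how a true Gaussian component can be shared holds without any condition number.

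Theorem~\ref{thm:square} shows that score separation cannot be replaced by separation in Euclidean distance, total variation or Kullback--Leibler divergence. Put four unit Gaussians at the corners of a large square and fit four Gaussians with learned covariances. There is a strict local minimum in which each fitted component covers one side and takes half of each endpoint. Its association graph is a cycle, and it recovers none of the true components.

\subsection{Related Work}

The closest work is \cite{chen}, together with its $k$-means predecessor \cite{qian}. We take from \cite{chen} the form of the structure theorem. We also take the idea of bounding products of posterior probabilities from above by the Hessian and from below by a geometric argument.

Other global results for Gaussian mixtures concern components with a common covariance. They cover two components \cite{xu,dask}, randomly initialized over-parameterized gradient EM \cite{zhou,zhang}, and univariate mixtures with free weights \cite{univ}. Convergence of EM near the truth is studied in \cite{bala} and, with an unknown covariance, in \cite{cai}. Multiple local optima in latent class models are documented in \cite{fienberg}. We are not aware of an earlier description of all local minima, for an arbitrary number of components, in any of the models (S), (D), (F) and (L).

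Relative Frobenius distance is one of three types of separation used in clustering algorithms for general Gaussians, the others being mean and spectral separation \cite{bakshi,dhkk}. Our results show that, for the likelihood with full covariances, Frobenius and mean separation behave differently.

\subsection{Organization}

Section~\ref{sec:setup} defines the models, and Section~\ref{sec:prelim} introduces the optimality conditions and the score separation. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Sections~\ref{sec:pf-prelim}--\ref{sec:pf-square} contain the proofs, with two auxiliary lemmas proved in the appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

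\subsection{Mixture Models}

A \emph{model} is a family $\cM$ of component distributions, together with a linear space $\cF$ of functions that contains its log-likelihood ratios.
\begin{itemize}
\item In (K), $\cM=\{\cN(\beta,\sigma^2I):\beta\in\R^d\}$, and $\cF$ consists of the affine functions.
\item In (S), (D) and (F), let $\cA$ be the space of scalar, diagonal and symmetric matrices, respectively. Then $\cM=\{\cN(\beta,\Sigma):\beta\in\R^d,\ 0\prec\Sigma\in\cA\}$, and $\cF$ consists of the functions $x^\top Ax+b^\top x+b_0$ with $A\in\cA$.
\item In (L), $\cM$ consists of the product distributions on $d$ finite alphabets whose marginal probabilities are all at least $1/\kappa$, and $\cF$ consists of the functions $\sum_jh_j(x_j)$.
\end{itemize}

The data follow $P=\sum_{s\in[k_*]}\pi_sP_s$, where $P_s\in\cM$ has density $p_s$ and $\pi_{\min}=\min_s\pi_s>0$. We write $\E_*$ and $\E_s$ for expectations under $P$ and $P_s$. In the Gaussian models, $P_s=\cN(\theta_s,\Sigma_s^*)$, and $\kappa\ge1$ is any number with
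\[
\Sigma_s^*\preceq\kappa\Sigma_t^*\qquad\text{for all }s,t.
\]
Thus $\kappa=1$ when the true covariances are equal, however ill-conditioned they are. In (L), we assume that the true marginal probabilities are at least $2/\kappa$.

For $\cS\subseteq[k_*]$, let $P_\cS$ be the sub-mixture $\sum_{s\in\cS}\pi_sP_s$, normalized to mass one. Let $\fit(P_\cS)$ be the member of $\cM$ that gives every $h\in\cF$ the same mean as $P_\cS$ does. This is the maximum likelihood fit of one component to $P_\cS$.

\subsection{Maximum Likelihood Estimation}

We fit a mixture $f=\sum_{i\in[k]}w_iq_i$, where $q_i$ is the density of $Q_i\in\cM$ and $w_i>0$. The population negative log-likelihood is
\[
L=-\E_*\log f.
\]
By a \emph{local minimizer} we mean a tuple $(Q_1,\dots,Q_k)$ that locally minimizes $L$ for the given weights. The weights are arbitrary, so this includes every joint local minimizer over weights and components, after components of zero weight are discarded.

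\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Coefficients of Association and Optimality Conditions}

As in \cite{chen}, the \emph{coefficient of association} of component $i$ is its posterior probability $\Psi_i=w_iq_i/f$. Put $J(u)=u(1-u)$ and
\[
J_i=J(\Psi_i),\qquad \alpha_{si}=\E_s\Psi_i,\qquad m_i=\E_*\Psi_i,\qquad \delta_{si}=\E_sJ_i .
\]
Here $\alpha_{si}$ is the share of true component $s$ that goes to fitted component $i$, and $m_i$ is the share of all the data. The number $\delta_{si}$ is small when $\Psi_i$ is close to $0$ or $1$ on most of $P_s$.

A \emph{score} at $Q\in\cM$ is a function $h\in\cF$ with $\E_Qh=0$. It is a \emph{unit score} if $\E_Qh^2\le1$. It is \emph{admissible} if the distribution proportional to $e^{th}Q$ lies in $\cM$ for all small $|t|$. In the Gaussian models every score is admissible.

\begin{lemma}[Optimality conditions]\label{lem:opt}
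At a local minimizer, every admissible unit score $h$ at $Q_i$ satisfies
\[
\E_*[\Psi_ih]=0\qquad\text{and}\qquad\E_*[J_ih^2]\le m_i .
\]
\end{lemma}

The inequality is the missing information principle \cite{louis} applied to one component.

\subsection{Score Discrepancy and Separation}

\begin{definition}
The \emph{score discrepancy} of a distribution $\nu$ from $Q\in\cM$ is
\[
D(\nu\mid Q)=\sup\{\E_\nu h:\ h\text{ is a unit score at }Q\}.
\]
The \emph{score separation} of two true components is
\[
\Delta(P_s,P_t)=\inf_{Q\in\cM}\max\{D(P_s\mid Q),D(P_t\mid Q)\}.
\]
We write $D_{si}=D(P_s\mid Q_i)$ and $\dmin=\min_{s\ne t}\Delta(P_s,P_t)$.
\end{definition}

The square of $D(\nu\mid Q)$ is the population value, per observation, of Rao's score statistic for testing $Q$ on data from $\nu$. In (L) it equals $\sum_j\chi^2(\nu_j\|Q_j)$, a sum over the marginals. In (K), $D$ is the distance between the means divided by $\sigma$. The other cases are as follows.

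\begin{lemma}\label{lem:formula}
In (S), (D) or (F), let $Q=\cN(\beta,\Sigma)$ and $\nu=\cN(\theta,\Sigma^*)$ belong to $\cM$. Put $a=\Sigma^{-1/2}(\beta-\theta)$ and $S=\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}$, and let $N$ be the orthogonal projection of $aa^\top$ onto $\cA$. Then $D=D(\nu\mid Q)$ satisfies
\begin{equation}\label{eq:D}
D^2=|a|^2+\tfrac12\|S-I+N\|_F^2=\tfrac12\|S-I\|_F^2+a^\top Sa+\tfrac12\|N\|_F^2 .
\end{equation}
Every unit score $h$ at $Q$ has $\Var_\nu h\le6(1+\|S\|)^2(1+D)$.
\end{lemma}

\begin{proposition}\label{prop:table}
The lower bounds in Table~\ref{tab} hold.
\end{proposition}

\section{Main Results: Combinatorial Structures of Local Minima}\label{sec:main}

\subsection{Main Theorem Statement}

\begin{theorem}[Main theorem]\label{thm:main}
There is a universal constant $C$ for which the following holds in each of the five models, for all $d$, $k$ and $k_*$. Let $(Q_1,\dots,Q_k)$ be a local minimizer, let $0<\eps\le\pi_{\min}/k$, and put
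\[
K=C(\kappa/\eps)^C,\qquad \cI_0=\{i:m_i<\eps\}.
\]
There are partitions $[k]\setminus\cI_0=\cI_1\cup\dots\cup\cI_n$ and $[k_*]=\cS_1\cup\dots\cup\cS_n$ into nonempty sets such that, for every $b\in[n]$:
\begin{enumerate}
\item (Simple blocks) $|\cI_b|=1$ or $|\cS_b|=1$.
\item (Approximation error) $D\big(\fit(P_{\cS_b})\mid Q_i\big)\le K$ for all $i\in\cI_b$.
\item (Association) For all $i\in\cI_b$ and $s\in[k_*]$,
\[
\big|\alpha_{si}-\one\{s\in\cS_b\}\big|\cdot D_{si}\le K .
\]
In particular, for each such $i$, we have $|\alpha_{si}-\one\{s\in\cS_b\}|\le K/\dmin$ for all $s$ with at most one exception.
\end{enumerate}
\end{theorem}

\subsection{Implications and Discussions of Theorem~\ref{thm:main}}

A block with $|\cI_b|=1$ is one-fits-many. A block with $\cS_b=\{s\}$ is many-fit-one, and then $\fit(P_{\cS_b})=P_s$. In both cases the block approximates a global minimizer of its own subproblem. The set $\cI_0$ corresponds to the non-associated centers of \cite{chen}.

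The theorem assumes no separation, and it is informative when $\dmin\gg K$. For equal true weights and $\eps=1/(kk_*)$, this asks for a separation polynomial in $k$, $k_*$ and $\kappa$. We include (K) for comparison and have not optimized the degree of the polynomial.

\paragraph{The error in familiar terms.}
Let $Q_i=\cN(\beta_i,\Sigma_i)$ and $\fit(P_{\cS_b})=\cN(\bar\theta,\bar\Sigma)$. By \eqref{eq:D}, Claim 2 gives
\[
|\Sigma_i^{-1/2}(\beta_i-\bar\theta)|\le K,\qquad \|\Sigma_i^{-1/2}\bar\Sigma\,\Sigma_i^{-1/2}-I\|_F\le\sqrt2K .
\]
Thus the two covariances agree within a factor of two outside $O(K^2)$ directions, whatever the dimension.

\paragraph{When the separation is large.}
In (S), well-separated means suffice once $d\gg K^2$. In (D) and (L), it suffices that each pair of components differs noticeably in many coordinates. In (F), it suffices that the covariances differ in many directions, even if all means coincide. Distant means alone do not help in (F). If two components have the same covariance, stretching $Q$ along the line through their means shows that $\Delta^2\le1/2$.

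\subsubsection{Proof Ideas for Theorem~\ref{thm:main}}

The theorem follows from the inequality
\[
\alpha_{si}(1-\alpha_{si})\,D_{si}\le\mathrm{poly}(\kappa/\eps)\qquad(i\notin\cI_0).
\]
In words, a fitted component can take a fractional share of a true component only if it fits that component well.

We use the Hessian twice. First, if $D_{si}$ is large, it forces $\Psi_i$ to be nearly $\{0,1\}$-valued under $P_s$. Second, it bounds the Dirichlet energy of $\Psi_i$ under $P_s$, because the score that certifies a large discrepancy also dominates the gradient of the log-likelihood ratio. A nearly $\{0,1\}$-valued function of bounded energy is nearly constant.

The second step fails in directions where a fitted covariance is very thin. A thin component of tiny mass could cover the boundary between two others and hide it from the Hessian. An entropy bound shows that each fitted component has at most one dangerously thin direction. On the span of these directions we use stationarity under the heat flow, which is available because the covariances are learned.

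\subsection{Removing the Condition Number}

For Gaussian mixtures, the restriction on sharing needs no assumption on the truth, at the price of a larger bound.

\begin{theorem}\label{thm:free}
Consider (S), (D) or (F) with arbitrary true means and covariances, and let $0<\eps\le\pi_{\min}/k$. At every local minimizer,
\[
\eps\le\alpha_{si}\le1-\eps\qquad\Longrightarrow\qquad D_{si}\le\exp(C\eps^{-C}).
\]
\end{theorem}

Join $s$ to $i$ when $\alpha_{si}\ge\eps$. If $\dmin>\exp(C\eps^{-C})$, then each fitted component has at most one neighbor that it shares with another. In particular, this association graph is a forest.

\subsection{Local Minima without the Structure}

\begin{theorem}\label{thm:square}
\begin{enumerate}
\item Consider (D) or (F) with $d\ge2$ and $k=4$. Let $P$ be the equally weighted mixture of the four Gaussians $\cN((\pm R,\pm R,0,\dots,0),I)$. For all large $R$, the function $L$ has a strict local minimizer, jointly in weights, means and covariances, whose weights are equal and whose components are indexed by the sides $e$ of the square. As $R\to\infty$:
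\begin{itemize}
\item the mean of $Q_e$ is within $o(R)$ of the midpoint of $e$;
\item its variance is $(1+o(1))R^2$ along $e$ and $v+o(1)$ across $e$ in the plane of the square, for a constant $v\in(1/2,3/5)$;
\item $\alpha_{se}\to1/2$ if $s$ is an endpoint of $e$, and $\alpha_{se}\to0$ otherwise.
\end{itemize}
\item Let $P'_1,P'_2$ be product distributions with full support on $\{0,1\}^{d-1}$, and let $P_s=\mathrm{Unif}\{0,1\}\otimes P'_s$. For all large $\kappa$, model (L) with $k=k_*=2$ has a local minimizer at which all four $\alpha_{si}$ equal $1/2$.
\end{enumerate}
\end{theorem}

The data in Part 1 are of exactly the type studied in \cite{chen}, with arbitrarily large Euclidean separation. The cycle arises only because the covariances are learned. In Part 2, $\dmin$ can be arbitrarily large, so Theorem~\ref{thm:free} has no analogue for latent class models and the probability floor cannot be dropped.

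\section{Discussion}\label{sec:disc}

The structure found in \cite{chen} extends well beyond location mixtures. It appears whenever true components differ in many features that a single fitted component must treat as independent. A fitted component that can absorb the difference in a few covariance parameters is free to share true components, and cycles can form. This gives a criterion for when the picture behind split-and-merge algorithms is guaranteed to be correct.

Several questions remain. Our results concern the population likelihood, and we do not exclude fitted components of very small mass. The optimal polynomial in Theorem~\ref{thm:main} is unknown, as is the necessity of the exponential in Theorem~\ref{thm:free}. It would also be interesting to determine which association graphs occur in (F) when only the means are separated.

\section{Deferred Proofs from Section~\ref{sec:prelim}}\label{sec:pf-prelim}

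\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Replace $q_i$ by $q_ie^{th}/\E_{Q_i}e^{th}$. At $t=0$, the first two derivatives of $L$ are
\[
-\E_*[\Psi_ih]\qquad\text{and}\qquad m_i\E_{Q_i}h^2-\E_*[J_ih^2].
\]
The first vanishes and the second is nonnegative. We may differentiate under the expectation because $h$ is a polynomial or the sample space is finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Put $y=\Sigma^{-1/2}(x-\beta)$. The unit scores are $h=b^\top y+\langle A,yy^\top-I\rangle$, with $A\in\cA$ and $|b|^2+2\|A\|_F^2\le1$. Under $\nu$ we have $y\sim\cN(-a,S)$, so $\E_\nu h=-b^\top a+\langle A,S-I+N\rangle$. Maximizing gives the first expression in \eqref{eq:D}. The second follows from $\langle S-I,N\rangle=a^\top Sa-|a|^2$. Finally,
\[
\Var_\nu h=(b-2Aa)^\top S(b-2Aa)+2\tr(ASAS)\le\|S\|(2+8a^\top A^2a)+\|S\|^2,
\]
and $a^\top A^2a=\langle A^2,N\rangle\le\|A\|_F^2\|N\|_F\le D/\sqrt2$, since $A^2\in\cA$.
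\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
Suppose both components have discrepancy at most $D$ from $Q$. The bounds for (K) and (L) follow from the triangle inequality and $\|\nu_j-Q_j\|_1^2\le\chi^2(\nu_j\|Q_j)$.

In the other models, choose coordinates with $Q=\cN(0,I)$. This does not change the entries of the table. By \eqref{eq:D}, $|\theta-\theta'|\le2D$, and $\Sigma,\Sigma'$ are within $\sqrt2D$ of $I$ in Frobenius norm. Hence $M=\Sigma+\Sigma'$ has at most $8D^2$ eigenvalues below $1$. The entries for (S) and (D) are therefore at most $8D^2+4D^2$.

The matrix $M^{-1/2}(\Sigma-\Sigma')M^{-1/2}$ has operator norm at most $1$. In an eigenbasis of $M$, the rows and columns of the eigenvalues below $1$ contribute at most $16D^2$ to its squared Frobenius norm. The other entries contribute at most $\|\Sigma-\Sigma'\|_F^2\le8D^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (the Main Theorem)}\label{sec:pf-main}

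Fix a local minimizer. In this section, $X\lesssim Y$ means $X\le C(\kappa/\eps)^CY$. Note that $k\le1/\eps$ and $1/\pi_s\le1/\eps$. Call $i$ \emph{active} if $m_i\ge\eps$.

When working with a fixed $s$ in a Gaussian model, we apply the map $x\mapsto(\Sigma_s^*)^{-1/2}(x-\theta_s)$. It preserves the type of model, local minimality, and the numbers $\alpha_{ti},\delta_{ti},D_{ti}$. We may therefore assume
\begin{equation}\label{eq:normal}
P_s=\cN(0,I),\qquad \Sigma_t^*\succeq I/\kappa\quad\text{for all }t,
\end{equation}
and $\nabla$ denotes the gradient in these coordinates. In (L), we define $|\nabla g|^2=\sum_j\Var_jg$, where $\Var_j$ is the variance under $P_s$ in coordinate $j$, with the other coordinates fixed.

\subsection{Three Preparatory Propositions}

The following hold for every active $i$ and every $s$. They are proved in Sections~\ref{sec:gauss} and~\ref{sec:lc}.

\begin{proposition}[Scores]\label{prop:score}
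Every unit score $h$ at $Q_i$ has $|\E_*[\Psi_ih]|\lesssim1$ and $\Var_sh\lesssim1+D_{si}$.
\end{proposition}

\begin{proposition}[A poor fit makes hard assignments]\label{prop:hard}
$\delta_{si}D_{si}^2\lesssim1$.
\end{proposition}

\begin{proposition}[Bounded energy]\label{prop:energy}
$\E_s|\nabla\Psi_i|^2\lesssim1$.
\end{proposition}

We also use a known isoperimetric inequality, whose proof is recalled in Appendix~\ref{app:iso}.

\begin{lemma}\label{lem:iso}
If $g$ takes values in $[0,1]$, and is smooth in the Gaussian case, then
$J(\E_sg)\le\E_sJ(g)+\E_s|\nabla g|$.
\end{lemma}

The next lemma applies to all fitted components, active or not.

\begin{lemma}\label{lem:tail}
Let $h$ be an admissible unit score at $Q_l$ with $\E_sh=D\ge0$ and $\E_s(h-D)^4\lesssim(1+D)^2$. Then $\delta_{sl}D^2\lesssim1$.
\end{lemma}

\begin{proof}
We may assume $D\ge1$. Lemma~\ref{lem:opt} gives $\E_s[J_lh^2]\le1/\pi_s$. By Markov's inequality,
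\[
\delta_{sl}\le4D^{-2}\E_s[J_lh^2]+\Prob_s(h<D/2)\lesssim D^{-2}.\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1. The association inequality.}
We use the change of variable of Modica and Mortola \cite{modica}. Let $H(u)=3u^2-2u^3$. Then $H'=6J$ and $H(u)-u=(2u-1)J(u)$. Hence $|H(u)-u|\le J(u)$ and $J(H(u))\le J(u)$. Lemma~\ref{lem:iso}, applied to $H(\Psi_i)$, gives
\[
J(\alpha_{si})\le2\delta_{si}+\E_s|\nabla H(\Psi_i)| .
\]
In the Gaussian models, $|\nabla H(\Psi_i)|=6J_i|\nabla\Psi_i|$. In (L), changing one coordinate of $x$ changes the odds $\Psi_i/(1-\Psi_i)$ by a factor of at most $\kappa^2$. On the resulting range of values, $J$ is at most $\kappa^2J_i(x)$, so $|\nabla H(\Psi_i)|\le6\kappa^2J_i|\nabla\Psi_i|$.

For active $i$, Cauchy--Schwarz and Proposition~\ref{prop:energy} now give $J(\alpha_{si})\lesssim\sqrt{\delta_{si}}$. With Proposition~\ref{prop:hard},
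\begin{equation}\label{eq:assoc}
\alpha_{si}(1-\alpha_{si})D_{si}\lesssim1 .
\end{equation}

\paragraph{Step 2. Construction of the blocks.}
For each $s$, choose $\iota(s)$ maximizing $\alpha_{si}$ over $i$, and call these indices \emph{leaders}. Since $\alpha_{s\iota(s)}\ge1/k$, leaders are active. Since $\alpha_{si}\le1/2$ for $i\ne\iota(s)$, inequality \eqref{eq:assoc} yields
\begin{equation}\label{eq:round}
\big|\alpha_{si}-\one\{\iota(s)=i\}\big|D_{si}\lesssim1\qquad\text{for active }i .
\end{equation}

For each active non-leader $i$, choose $\varsigma(i)$ with $\alpha_{\varsigma(i)i}\ge\eps$. Let $\cC$ be the set of true indices chosen in this way. If $s=\varsigma(i)$, then also $1-\alpha_{s\iota(s)}\ge\eps$, so \eqref{eq:round} gives
\begin{equation}\label{eq:near}
D_{si}\lesssim1\qquad\text{and}\qquad D_{s\iota(s)}\lesssim1 .
\end{equation}

Now consider a leader $j$. If $\iota^{-1}(j)\setminus\cC$ is nonempty, form the block $(\{j\},\iota^{-1}(j)\setminus\cC)$. Otherwise choose any $\varsigma(j)\in\iota^{-1}(j)\subseteq\cC$. Finally, form the block $(\varsigma^{-1}(s),\{s\})$ for each $s\in\cC$. These blocks partition the active indices and the true indices, and Claim 1 holds.

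\paragraph{Step 3. The error bounds.}
Let $i\in\cI_b$ and $e_s=\one\{s\in\cS_b\}$. The number $e_s$ differs from $\one\{\iota(s)=i\}$ only for pairs covered by \eqref{eq:near}. Hence $|\alpha_{si}-e_s|D_{si}\lesssim1$ for all $s$. By the definition of $\dmin$, at most one $s$ has $D_{si}<\dmin$. This proves Claim 3.

For a unit score $h$ at $Q_i$,
\[
\sum_s\pi_se_s\E_sh=\E_*[\Psi_ih]-\sum_s\pi_s\Cov_s(\Psi_i,h)-\sum_s\pi_s(\alpha_{si}-e_s)\E_sh .
\]
The first term is $\lesssim1$ in absolute value by Proposition~\ref{prop:score}, and so is the last by Claim 3. For the middle term, Proposition~\ref{prop:score} and \eqref{eq:assoc} give
\[
\Cov_s(\Psi_i,h)^2\le J(\alpha_{si})\Var_sh\lesssim J(\alpha_{si})(1+D_{si})\lesssim1 .
\]
Dividing by $\sum_s\pi_se_s\ge\pi_{\min}$ proves Claim 2. \qed

\subsection{Proof of the Propositions for the Gaussian Models}\label{sec:gauss}

Assume \eqref{eq:normal}. For $Q_l=\cN(\beta_l,\Sigma_l)$, put $S_l=\Sigma_l^{-1}$, $a_l=S_l^{1/2}\beta_l$, $y_l=S_l^{1/2}(x-\beta_l)$, and
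\[
\xi_l=\nabla\log(q_l/p_s)=x-S_l^{1/2}y_l=(I-S_l)x+S_l^{1/2}a_l .
\]
We have $\nabla\Psi_i=\sum_{l\ne i}\Psi_i\Psi_l(\xi_i-\xi_l)$, and $\Psi_i\Psi_l\le\min(J_i,J_l)$ for $l\neq i$. So for every orthogonal projector $\Pi$,
\begin{equation}\label{eq:grad}
|\Pi\nabla\Psi_i|\le\sum_{l\in[k]}\sqrt{J_iJ_l}\,|\Pi\xi_l| .
\end{equation}

In (K), $|\xi_l|=D_{sl}$, and every unit score is Gaussian with variance at most $1$ under $P_s$. All three propositions then follow from Lemmas~\ref{lem:opt} and~\ref{lem:tail} and from \eqref{eq:grad}.

We turn to (S), (D) and (F). Every function of $S_l$, including every spectral projector, lies in $\cA$. Lemma~\ref{lem:opt} gives
\begin{equation}\label{eq:match}
\E_*[\Psi_l\,y_l^\top By_l]=m_l\tr B\qquad(B\in\cA).
\end{equation}

\begin{lemma}[Regular directions]\label{lem:reg}
Let $l\in[k]$, and let $\Pi$ be a spectral projector of $S_l$ with $\|S_l\Pi\|\lesssim1$. Then $\E_s[J_l|\Pi\xi_l|^2]\lesssim1$. If $\Pi=I$, then also $\delta_{sl}D_{sl}^2\lesssim1$.
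\end{lemma}

\begin{proof}
The marginals of $P_s$ and $Q_l$ on the range of $\Pi$ belong to a model of the same type. Let $D$ be their score discrepancy, and let $h$ be a unit score that attains it. Then $h$ is also a unit score at $Q_l$. Lemma~\ref{lem:formula} gives $\Var_sh\lesssim1+D$. A quadratic polynomial of a Gaussian vector satisfies $\E(h-\E h)^4\le81(\Var h)^2$ by hypercontractivity \cite{janson}. Hence $\delta_{sl}D^2\lesssim1$ by Lemma~\ref{lem:tail}.

By \eqref{eq:D} for the marginals,
\[
\E_s|\Pi\xi_l|^2=\|(I-S_l)\Pi\|_F^2+a_l^\top S_l\Pi a_l\le2D^2 .
\]
The function $|\Pi\xi_l|$ has Lipschitz constant $\lesssim1$, so its variance is $\lesssim1$ by the Gaussian Poincar\'e inequality. Therefore $\E_s[J_l|\Pi\xi_l|^2]\le4D^2\delta_{sl}+2\Var_s|\Pi\xi_l|\lesssim1$.
\end{proof}

\begin{lemma}[Few thin directions]\label{lem:thin}
The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $S_l$ satisfy $\lambda_r\le e\kappa\,m_l^{-2/r}$.
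\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projector for the eigenvalues that are at least $\lambda_r$, and let $n\ge r$ be its rank. Consider the law of $\Pi x$ under the probability measure $\Psi_lP/m_l$. By \eqref{eq:normal}, its density is at most $(\kappa/2\pi)^{n/2}/m_l$. By \eqref{eq:match}, its mean squared distance from $\Pi\beta_l$ is at most $n/\lambda_r$. These facts bound its differential entropy from below and from above:
\[
\tfrac n2\log(2\pi/\kappa)+\log m_l\le\tfrac n2\log(2\pi e/\lambda_r).
\]
Thus $\lambda_r\le e\kappa m_l^{-2/n}\le e\kappa m_l^{-2/r}$.
\end{proof}

For active $i$, Lemma~\ref{lem:thin} gives $\|S_i\|\lesssim1$. Proposition~\ref{prop:score} follows from Lemmas~\ref{lem:opt} and~\ref{lem:formula}, and Proposition~\ref{prop:hard} follows from Lemma~\ref{lem:reg}.

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Put $\lambda_0=e^2\kappa$. Let $\Preg_l$, $\Pmid_l$ and $\Ptop_l$ be the spectral projectors of $S_l$ for the intervals $(0,\lambda_0]$, $(\lambda_0,\lambda_0/m_l]$ and $(\lambda_0/m_l,\infty)$. By Lemma~\ref{lem:thin}, $\Ptop_l$ has rank at most $1$, and $\Pmid_l$ has rank $r_l\le2\log(1/m_l)$.

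Let $W$ be the span of the ranges of all the $\Ptop_l$. Let $\Pi_W$ and $\Pi_\perp$ be the projectors onto $W$ and $W^\perp$. Then $\dim W\le k$ and $\Pi_W\in\cA$.

\emph{Directions orthogonal to $W$.}
All eigenvalues of $S_l$ after the second are at most $e\kappa m_l^{-2/3}$. By \eqref{eq:match},
\[
\E_*\big[\Psi_l|\Pmid_lS_l^{1/2}y_l|^2\big]=m_l\tr(\Pmid_lS_l)\le2\lambda_0+e\kappa\,r_lm_l^{1/3}\lesssim1 .
\]
By Cauchy--Schwarz, $\E_s[\Psi_l|\Pmid_lx|^2]\le r_l\sqrt{3m_l/\pi_s}\lesssim1$. Together these give $\E_s[J_l|\Pmid_l\xi_l|^2]\lesssim1$. Lemma~\ref{lem:reg} gives the same bound for $\Preg_l$. Since $\Pi_\perp\Ptop_l=0$, inequality \eqref{eq:grad} yields $\E_s|\Pi_\perp\nabla\Psi_i|^2\lesssim1$.

\emph{Directions in $W$.}
For every $l$, the function $\tr(\Pi_W\nabla^2q_l)/q_l$ is a score at $Q_l$. Summing the first-order conditions over $l$ gives $\E_*[\tr(\Pi_W\nabla^2f)/f]=0$. With $F=\log f$, this identity and integration by parts give
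\[
\E_*|\Pi_W\nabla F|^2=-\E_*\tr(\Pi_W\nabla^2F)=\sum_t\pi_t\E_t\langle\Pi_W\nabla F,\Pi_W\nabla\log p_t\rangle .
\]
The integration by parts is valid because $\nabla F$ and $\nabla^2F$ grow polynomially. By \eqref{eq:normal}, $\E_t|\Pi_W\nabla\log p_t|^2\le\kappa k$. Cauchy--Schwarz therefore gives $\E_*|\Pi_W\nabla F|^2\le\kappa k$. Finally, $\nabla\Psi_i=\Psi_i(\nabla\log q_i-\nabla F)$, so by \eqref{eq:match},
\[
\E_s|\Pi_W\nabla\Psi_i|^2\le\frac2{\pi_s}\big(m_i\tr(\Pi_WS_i)+\kappa k\big)\lesssim1 .\qedhere
\]
\end{proof}

\subsection{Proof of the Propositions for the Latent Class Model}\label{sec:lc}

Call coordinate $j$ \emph{tight} for $l$ if the marginal $Q_{lj}$ gives some symbol probability exactly $1/\kappa$. Let $n_l$ be the number of tight coordinates. Scores that do not involve these coordinates are admissible. We first show that
\begin{equation}\label{eq:tight}
n_l\le\tfrac12\kappa^2\log(1/m_l).
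\end{equation}

Let $G=\Psi_lP/m_l$, with marginals $G_j$. The derivative of $L$ with respect to $Q_{lj}(u)$ is $-m_lG_j(u)/Q_{lj}(u)$. Mass can be moved to a symbol at the floor from any symbol above it. So in a tight coordinate, the ratio $G_j/Q_{lj}$ attains its minimum, which is at most $1$, at a symbol $u_j$ on the floor. Thus $G_j(u_j)\le1/\kappa$.

Let $Z$ count the tight coordinates with $x_j=u_j$. Then $\E_GZ\le n_l/\kappa$, while $\E_tZ\ge2n_l/\kappa$ for every $t$. Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,
\[
m_le^{-\lambda n_l/\kappa}\le\E_*e^{-\lambda Z}\le e^{-2\lambda n_l/\kappa+\lambda^2n_l/8}.
\]
Taking $\lambda=4/\kappa$ proves \eqref{eq:tight}.

\begin{proof}[Proof of Proposition~\ref{prop:score}]
A unit score at any $Q_l$ is a sum of centered terms $h_j(x_j)$ with $\sum_j\|h_j\|_\infty^2\le\kappa$. By independence, its second and fourth central moments under $P_s$ are $\lesssim1$. Only tight coordinates contribute to $\E_*[\Psi_ih]$, so $|\E_*[\Psi_ih]|\le m_i\sqrt{\kappa n_i}\lesssim1$.
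\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Put $\chi_{lj}^2=\chi^2(P_{sj}\|Q_{lj})\le\kappa$. Apply Lemma~\ref{lem:tail} to the best unit score on the non-tight coordinates. It gives $\delta_{sl}\sum_{j\text{ non-tight}}\chi_{lj}^2\lesssim1$. The tight coordinates contribute at most $\delta_{sl}\kappa n_l\le\kappa m_ln_l/\pi_s\lesssim1$. Hence $\delta_{sl}D_{sl}^2\lesssim1$ for every $l$, active or not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Let $x'$ differ from $x$ only in coordinate $j$, and put
\[
\rho_l=\frac{Q_{lj}(x_j')/P_{sj}(x_j')}{Q_{lj}(x_j)/P_{sj}(x_j)} .
\]
Then $\rho_l\ge\kappa^{-2}$. Also $|\rho_l-1|\lesssim\chi_{lj}$, because $\|P_{sj}-Q_{lj}\|_\infty\le\chi_{lj}$. Therefore
\[
|\Psi_i(x')-\Psi_i(x)|=\frac{\big|\sum_{l\ne i}\Psi_i(x)\Psi_l(x)(\rho_i-\rho_l)\big|}{\sum_l\Psi_l(x)\rho_l}\lesssim\sum_lJ_l(x)\chi_{lj} .
\]
Square, sum over $j$ and take expectations to get $\E_s|\nabla\Psi_i|^2\lesssim\sum_l\delta_{sl}D_{sl}^2\lesssim1$.
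\end{proof}

\section{Proof of Theorem~\ref{thm:free}}

In this section, $X\lesssim Y$ means $X\le C\eps^{-C}Y$. We take $P_s=\cN(0,I)$ and keep the notation of Section~\ref{sec:gauss}. Lemmas~\ref{lem:tail} and~\ref{lem:reg} and formulas \eqref{eq:grad} and \eqref{eq:match} do not use $\kappa$, so they remain valid. Assume $\eps\le\alpha_{si}\le1-\eps$, and write $\delta=\delta_{si}$.

For each $l$, let $\lambda_8$ be the eighth largest eigenvalue of $S_l$, or $0$ if $d<8$, and put $\lambda_*=\max(4,\lambda_8)$. Redefine $\Preg_l,\Pmid_l,\Ptop_l$ using the intervals $(0,4]$, $(4,\lambda_*]$ and $(\lambda_*,\infty)$. Define $W$ as before, so that $\dim W\le7k$ and $\Pi_W\in\cA$.

\paragraph{Step 1. The function $\Psi_i$ barely varies orthogonally to $W$.}
We claim that
\begin{equation}\label{eq:flux}
\E_s|\Pi_\perp\nabla\Psi_i|\lesssim\delta^{1/4}.
\end{equation}
By \eqref{eq:grad}, Lemma~\ref{lem:reg} and Cauchy--Schwarz, it suffices to show that $\E_s[\sqrt{J_iJ_l}\,|\Pmid_l\xi_l|]\lesssim\delta^{1/4}$ whenever $\Pmid_l\ne0$.

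Fix such an $l$, so that $\lambda_8>4$, and work in an eigenbasis of $S_l$. Let $A\in\cA$ have eigenvalues $\mu_n=\min(\lambda_n,\lambda_8)\one\{\lambda_n>4\}$. Put $T=\tr A$, $\phi=\|A\|_F$, and
\[
Y=y_l^\top Ay_l=\sum_n\mu_n\lambda_n(x_n-\beta_{ln})^2 .
\]
Then $h=(Y-T)/(\sqrt2\phi)$ is a unit score at $Q_l$.

We have $|\Pmid_lS_l^{1/2}y_l|^2\le Y$. Since $\Pmid_l$ has rank at most $T$, the Poincar\'e inequality gives $|\Pmid_lx|\le\sqrt T+Z$ for some $Z\ge0$ with $\E_sZ^2\le1$. On the event $Y\ge2T$ we have $h\ge Y/(2\sqrt2\phi)$. Therefore
\begin{equation}\label{eq:mid}
|\Pmid_l\xi_l|\le5|h|\,\phi/\sqrt Y+3\sqrt T\,\one\{Y<2T\}+Z .
\end{equation}

For $u\ge0$, we have $\E_se^{-uY}\le\prod_n(1+2u\mu_n\lambda_n)^{-1/2}$. We use this bound in two ways.
\begin{itemize}
\item The top eight $\mu_n$ are equal, so $\mu_n^2\le\phi^2/8$. Using $\lambda_n\ge\mu_n$ and concavity of the logarithm, $\E_se^{-uY}\le(1+u\phi^2/4)^{-4}$. Hence
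\[
\E_sY^{-2}=\int_0^\infty u\,\E_se^{-uY}du\le C\phi^{-4},
\]
and $\Prob_s(Y<2T)\le CT^2/\phi^4$.
\item Using $\mu_n\lambda_n\ge4\mu_n$, we get $\E_se^{-uY/4}\le e^{-uT+u^2\phi^2}$. Hence $\Prob_s(Y<2T)\le e^{-T^2/(16\phi^2)}\le C\phi^4/T^4$.
\end{itemize}
The geometric mean of the two probability bounds gives $T\,\Prob_s(Y<2T)\le C$. So the last two terms of \eqref{eq:mid} are bounded in $L^2(P_s)$, and they contribute at most $C\delta^{1/2}$. By H\"older's inequality and Lemma~\ref{lem:opt}, the first term contributes at most
\[
5(\E_sJ_i^2)^{1/4}\,(\E_s[J_lh^2])^{1/2}\,(\phi^4\E_sY^{-2})^{1/4}\lesssim\delta^{1/4}.
\]
This proves \eqref{eq:flux}.

\paragraph{Step 2. Components with a large share vary slowly in $W$.}
Choose $j\ne i$ with $\alpha_{sj}\ge\eps/k\ge\eps^2$. A nonzero affine function $g$ of a Gaussian vector satisfies $\Prob(|g|\le u(\E g^2)^{1/2})\le Cu$. Hence $\E[\psi g^2]\ge c(\E\psi)^3\E g^2$ whenever $0\le\psi\le1$.

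Let $l\in\{i,j\}$ and $0\preceq B\in\cA$. Since $y_l^\top By_l$ is a sum of squares of affine functions, \eqref{eq:match} gives $\E_s[y_l^\top By_l]\lesssim\tr B$. Taking $B$ to be the projector onto the top eigenspace of $S_l$ shows that $\|S_l\|\lesssim1$. Taking $B=S_l^{1/2}\Pi_WS_l^{1/2}$ then gives
\begin{equation}\label{eq:slow}
\E_s|\Pi_W\nabla\log q_l|^2\lesssim1\qquad(l=i,j).
\end{equation}

\paragraph{Step 3. Resampling in $W$.}
Let $g=\E_s[\Psi_i\mid\Pi_Wx]$. Apply Lemma~\ref{lem:iso} conditionally on $\Pi_Wx$ and use \eqref{eq:flux}. This gives $\E_s|\Psi_i-g|\le2\E_sJ(g)\lesssim\delta^{1/4}$.

Obtain $x'$ from $x\sim P_s$ by resampling $\Pi_Wx$. Then $g(x')$ is independent of $x$, so
\[
\E[\Psi_j(x)\Psi_i(x')]\ge\eps^3-\E_s|\Psi_i-g| .
\]
Thus either $1\lesssim\delta$, or the left side is at least $\eps^3/2$.

In the second case, put $U=\log(q_i/q_j)$ and $V=U(x')-U(x)$. By the Poincar\'e inequality and \eqref{eq:slow}, $\E V^2\lesssim1$. Choose $0\le M\lesssim1$ with $\Prob(V>M)\le\eps^3/4$. The identity $\Psi_j(x)\Psi_i(x')=e^V\Psi_i(x)\Psi_j(x')$ implies
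\[
\Psi_j(x)\Psi_i(x')\le e^{V/2}\sqrt{J_i(x)J_i(x')} .
\]
Hence $\eps^3/2\le\eps^3/4+e^{M/2}\delta$.

In both cases $\delta\ge\exp(-C\eps^{-C})$. Since $\|S_i\|\lesssim1$, Lemma~\ref{lem:reg} gives $\delta D_{si}^2\lesssim1$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:square}}\label{sec:pf-square}

\subsection{The Problem at One Corner}

Let $z\sim\cN(0,I_d)$ and $z'=(z_3,\dots,z_d)$. For $v>0$, put
\[
u_1=\frac{z_1}{\sqrt v},\qquad u_2=\frac{z_2}{\sqrt v},\qquad \psi_1=\frac{e^{-u_1^2/2}}{e^{-u_1^2/2}+e^{-u_2^2/2}},\qquad\psi_2=1-\psi_1 .
\]
For a function $g$, let $\E_\gamma g$ and $\|g\|_\gamma$ be its mean and $L^2$ norm when its arguments are independent standard Gaussians. The next lemma is proved in Appendix~\ref{app:corner}.

\begin{lemma}\label{lem:corner}
There is $v\in(1/2,3/5)$ such that $\E[\psi_1u_1^2]=1/2$ and
\begin{equation}\label{eq:corner}
\E\big[\psi_1\psi_2\,(g_1(u_1,z')-g_2(u_2,z'))^2\big]<\tfrac12\big(\|g_1\|_\gamma^2+\|g_2\|_\gamma^2\big)
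\end{equation}
for all polynomials $g_1,g_2$ of degree at most two that are not both zero.
\end{lemma}

\subsection{Completing the Proof of Part 1}

\paragraph{Step 1. Rescaling.}
For each side $e$, define coordinates $y^e$ centered at its midpoint. The first is the coordinate along $e$ divided by $R$. The second is the planar coordinate across $e$ divided by $\sqrt v$. The others are $x_3,\dots,x_d$.

Let $h=(h_e)$ be four polynomials of degree at most two, without mixed terms in model (D). With $\varphi$ the standard Gaussian density, put
\[
f_h=\frac1{4R\sqrt v}\sum_e\varphi(y^e)e^{h_e(y^e)},\qquad
\Lambda_R(h)=\int f_h-\E_*\log f_h-\log(4R\sqrt v).
\]
Near $0$, the map $h\mapsto f_h$ is a chart for four-component mixtures with unnormalized weights. A strict local minimizer of $\Lambda_R$ has $\int f_h=1$, as one sees by adding a common constant to the $h_e$. It is therefore a strict local minimizer of $L$.

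\paragraph{Step 2. The limit.}
Write $x=\theta_s+z$. If $s$ is an endpoint of $e$, then $y_1^e\to\pm1$, and the other coordinates do not depend on $R$. Let $h_{es}$ be the restriction of $h_e$ to this limiting value of $y_1^e$.

For $h$ in a small ball and $|z|\le cR$, the two sides not containing $s$ have posterior probability $O(e^{-c'R^2})$ for some $c'>0$. The event $|z|>cR$ also has probability $O(e^{-c'R^2})$. Moreover, $\log f_h$ and its first two derivatives in $h$ are bounded by a polynomial in $R+|z|$. Hence $\Lambda_R\to\Lambda_\infty$ in $C^2$ on that ball, where, up to an additive constant,
\[
4\Lambda_\infty(h)=\sum_e\E_\gamma e^{h_e}-\sum_s\E\log\sum_{r=1}^2\exp\big(-u_r^2/2+h_{e_r(s)s}(u_r,z')\big).
\]
Here $e_r(s)$ is the side at $s$ perpendicular to the $r$-th axis.

\paragraph{Step 3. The origin is a nondegenerate minimum of $\Lambda_\infty$.}
After weighting by $2\psi_r$, the variable $u_r$ has mean $0$ and variance $1$, and it is independent of $z'$. The derivative of $4\Lambda_\infty$ at $0$ in direction $h$ is therefore
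\[
\sum_e\Big(\E_\gamma h_e-\tfrac12\sum_{s\in e}\E_\gamma h_{es}\Big).
\]
This vanishes, because a random sign and a standard Gaussian have the same first two moments. The second derivative is
\[
\sum_e\|h_e\|_\gamma^2-\sum_s\E\big[\psi_1\psi_2(h_{e_1(s)s}(u_1,z')-h_{e_2(s)s}(u_2,z'))^2\big].
\]
Let $b_e$ be the coefficient of $y_1^2$ in $h_e$. Expanding in the basis $1,y_1,y_1^2-1$ gives
\[
\|h_e\|_\gamma^2=\tfrac12\sum_{s\in e}\|h_{es}\|_\gamma^2+2b_e^2 .
\]
By \eqref{eq:corner}, the second derivative is positive unless every $h_{es}$ and every $b_e$ vanishes, that is, unless $h=0$.

For large $R$, it follows that $\Lambda_R$ is strictly convex on a fixed small ball, and that its unique minimizer there tends to $0$. By uniqueness, this minimizer is invariant under the symmetries of the square, so its weights are equal. Its means, variances and association coefficients have the stated limits because $h\to0$. \qed

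\subsection{Proof of Part 2}

Write $x=(x_1,x')$, and let $Q_i'$ be the marginal of $Q_i$ on $x'$. Let $P'$ be the true law of $x'$, and let $\bar Q$ be the product of its marginals. Conditioning on $x_1$ gives $L=-\E_*\log f(x_1)+\Lambda$, where $f(x_1)$ is the fitted marginal and
\[
\Lambda=-\tfrac12\E_{P'}\log\big((1-\tau_0)Q_1'+\tau_0Q_2'\big)-\tfrac12\E_{P'}\log\big(\tau_1Q_1'+(1-\tau_1)Q_2'\big).
\]
Here $\tau_0$ is the fitted probability of label $2$ given $x_1=0$, and $\tau_1$ is that of label $1$ given $x_1=1$.

At $Q_1'=Q_2'=\bar Q$, the value of $\Lambda$ does not depend on $\tau=(\tau_0,\tau_1)$, and its gradient in the parameters of $(Q_1',Q_2')$ vanishes for every $\tau$. Its Hessian in those parameters is positive definite at $\tau=0$, and hence on a neighborhood of $(0,\bar Q,\bar Q)$. So $(\tau,\bar Q,\bar Q)$ is a local minimizer of $\Lambda$ for all small $\tau$.

Take equal weights and $Q_1'=Q_2'=\bar Q$. Let $Q_1(x_1=1)=Q_2(x_1=0)$ be a sufficiently small positive number. Then $f(x_1)$ is uniform, so both terms of $L$ are locally minimized. This point lies in the model for all large $\kappa$. The function $\Psi_i$ depends only on $x_1$, and $\alpha_{si}=1/2$. \qed

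\begin{thebibliography}{99}\small
\bibitem{bakshi} A. Bakshi and P. K. Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv preprint, 2020.
\bibitem{bala} S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.}, 45, 2017.
\bibitem{bg} S. G. Bobkov and F. G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Related Fields}, 114, 1999.
\bibitem{buhai} R.-D. Buhai, Y. Halpern, Y. Kim, A. Risteski and D. Sontag. Empirical study of the benefits of overparameterization in learning latent variable models. \emph{ICML}, 2020.
\bibitem{cai} T. T. Cai, J. Ma and L. Zhang. CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. \emph{Ann. Statist.}, 47, 2019.
\bibitem{chen} Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.
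\bibitem{dask} C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.
\bibitem{dhkk} I. Diakonikolas, S. B. Hopkins, D. Kane and S. Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv preprint, 2020.
\bibitem{fienberg} S. E. Fienberg, P. Hersh, A. Rinaldo and Y. Zhou. Maximum likelihood estimation in latent class models for contingency table data. arXiv:0709.3535.
\bibitem{univ} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jin} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{louis} T. A. Louis. Finding the observed information matrix when using the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 44, 1982.
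\bibitem{modica} L. Modica and S. Mortola. Un esempio di $\Gamma$-convergenza. \emph{Boll. Un. Mat. Ital. B}, 14, 1977.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
\bibitem{qian} W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694.
\bibitem{ueda} N. Ueda, R. Nakano, Z. Ghahramani and G. E. Hinton. SMEM algorithm for mixture models. \emph{Neural Computation}, 12, 2000.
\bibitem{xu} J. Xu, D. Hsu and A. Maleki. Global analysis of Expectation Maximization for mixtures of two Gaussians. \emph{NeurIPS}, 2016.
\bibitem{zhang} Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.
\bibitem{zhou} M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
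\end{thebibliography}

\appendix

\section{Deferred Proof of Lemma~\ref{lem:iso}}\label{app:iso}

Note that $J(\E g)-\E J(g)=\Var g\le\frac12\E|g-\E g|$. The Gaussian case therefore follows from the Maurey--Pisier inequality $\E|g-\E g|\le\sqrt{\pi/2}\,\E|\nabla g|$ \cite{pisier}.

For product measures we follow Bobkov and G\"otze \cite{bg} and prove the stronger bound
\[
J(\E g)\le\E\sqrt{J(g)^2+|\nabla g|^2}.
\]
For one coordinate, put $a=\E J(g)$ and $V=\Var g$. By Jensen's inequality, the right side is at least $\sqrt{a^2+V}$. This is at least $a+V=J(\E g)$, because $2a+V\le1$.

For $d$ coordinates, let $\E_d$ average over the last one, and apply the induction hypothesis to $\bar g=\E_dg$. We have
\[
J(\bar g)\le\E_d\sqrt{J(g)^2+\Var_dg},\qquad\sqrt{\Var_j\bar g}\le\E_d\sqrt{\Var_jg}\quad(j<d).
\]
Minkowski's inequality completes the induction. \qed

\section{Deferred Proof of Lemma~\ref{lem:corner}}\label{app:corner}

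Put $t=(z_1^2-z_2^2)/2$, $\rho=(z_1^2+z_2^2)/2$ and $\tau=\tanh(t/(2v))$. Then $\psi_1=(1-\tau)/2$ and $4\psi_1\psi_2=1-\tau^2$. The variable $\rho$ is exponential with mean $1$, and $t=\rho\cos\vartheta$ for an independent uniform angle $\vartheta$. In particular, $\E t^2=1$, $\E|t|=2/\pi$ and $\E[|t|\rho]=4/\pi$.

\paragraph{Choice of $v$.}
The condition $\E[\psi_1u_1^2]=1/2$ is equivalent to $v=\Phi(v)$, where
\[
\Phi(v)=1-\E[t\tau]=1-\frac2\pi+2\E\frac{|t|\eta}{1+\eta},\qquad\eta=e^{-|t|/v}.
\]
For $a>1$, integrating first in $\rho$ gives
\[
M(a):=\E\big[|t|e^{-a|t|}\big]=\frac2\pi\int_0^{\pi/2}\frac{\cos\vartheta\,d\vartheta}{(1+a\cos\vartheta)^2}=\frac2\pi\left(\frac{a\arcosh a}{(a^2-1)^{3/2}}-\frac1{a^2-1}\right).
\]
To four decimals, $M(2)=0.1105$, $M(4)=0.0480$, $M(6)=0.0275$, $M(5/3)=0.1337$ and $M(10/3)=0.0607$. On $[0,1]$ we have $\eta-\eta^2+\eta^3/2\le\eta/(1+\eta)\le\eta-\eta^2/2$. Hence
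\begin{align*}
\Phi(1/2)&\ge1-2/\pi+2M(2)-2M(4)+M(6)>0.51,\\
\Phi(3/5)&\le1-2/\pi+2M(5/3)-M(10/3)<0.58 .
\end{align*}
By continuity, $\Phi$ has a fixed point $v\in(1/2,3/5)$.

\paragraph{Reduction of \eqref{eq:corner}.}
Expanding in orthonormal Hermite polynomials of $z'$ reduces the inequality to polynomials $g_1,g_2$ of one variable. Both sides are quadratic forms in $(g_1,g_2)$. They are invariant under reflecting the argument of either polynomial and under exchanging the two polynomials. It therefore suffices to check three cases.

\emph{Case 1: $g_1=u$ and $g_2=0$.} The left side is $\E[\psi_1\psi_2u_1^2]<\E[\psi_1u_1^2]=1/2$.

\emph{Case 2: $g_1=g_2=a+b(u^2-1)$.} With $r=t/(2v)$, the left side is $4b^2\E[r^2/\cosh^2r]$ and the right side is $a^2+2b^2$. The inequality follows from $\cosh r>\sqrt2|r|$.

\emph{Case 3: $g_1=-g_2=a+bu^2$.} Put $\omega_n=\E[(1-\tau^2)(\rho/v)^n]$. The two sides are $\omega_0a^2+2\omega_1ab+\omega_2b^2$ and $a^2+2ab+3b^2$. Since $\omega_0<1$, it suffices to show that
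\begin{equation}\label{eq:det}
(1-\omega_0)(3-\omega_2)>(1-\omega_1)^2 .
\end{equation}

By Cauchy--Schwarz, $1-\omega_0=\E\tau^2\ge(\E[t\tau])^2=(1-v)^2\ge0.16$.

Gaussian integration by parts gives $\E\langle\nabla t,\nabla g\rangle=2\E[tg]$. Apply this to $g=\tau$ and $g=\rho\tau$, using $|\nabla t|^2=2\rho$ and $\langle\nabla t,\nabla\rho\rangle=2t$. We obtain
\[
\omega_1=2(1-v),\qquad\omega_2=\frac2v\,\E[t\tau(\rho-1)] .
\]
Since $r/(1+e^r)\le0.28$ for $r\ge0$, we have $0\le|t|-t\tau\le0.56v$. Also $\E(1-\rho)_+=1/e$. Therefore
\[
\omega_2\le\frac2v\Big(\frac2\pi+\frac{0.56v}e\Big)\le\frac4{\pi v}+0.413 .
\]

Thus \eqref{eq:det} follows from
\[
0.16\Big(2.587-\frac4{\pi v}\Big)-(2v-1)^2>0 .
\]
The left side is concave in $v$. It exceeds $0.006$ at $v=1/2$ and $0.03$ at $v=3/5$, so it is positive on the whole interval. \qed

\end{document}
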